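# On the intractability of bootstrap uncertainty estimates near the Mallows-Binomial model

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearce and Erosheva (2022b) justified the nonparametric bootstrap in the Mallows-Binomial model with a fixed number of objects, and cautioned that refitting many resamples could be too slow. One might hope that the bootstrap is tractable and valid whenever the original fit is easy and asymptotically normal. We show that both hopes fail under vanishing misspecification. Take $J$ objects with equally spaced qualities, $J^3$ judges and consensus strength $J^{-a}$, where $0<a<1/2$, and contaminate a fraction $J^{-b}$ of the rankings. For $0<b<a$, we construct populations in which maximum likelihood and Bayesian inference are easy and asymptotically correct. Yet, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm locates the percentile bootstrap interval for the consensus strength to within $J^{1/2-a}$ standard errors. Its coverage tends to the nominal level if an encoded Boolean formula is unsatisfiable, and to zero otherwise. The contamination exponent is sharp: for $b>a$, an explicit formula locates the interval to within a vanishing fraction of a standard error.

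## 1 Introduction

The Mallows-Binomial model (Pearce & Erosheva, 2022a) describes judges who both rank and rate a set of objects. Ratings are Binomial, with one quality parameter per object. Rankings follow a Mallows (1957) distribution centered at the order of those qualities. Maximum likelihood estimation therefore involves a search over orders, closely related to the NP-hard Kemeny problem (Bartholdi et al., 1989; Dwork et al., 2001).

Uncertainty in the maximum likelihood estimate (MLE) is assessed by the bootstrap (Efron, 1979): one resamples the judges, refits the model, and reports quantiles of the refitted values. Pearce and Erosheva (2022b) established coordinate-wise validity for a fixed number of objects with distinct qualities. They argued that the estimated order is eventually correct, and that the MLE is asymptotically normal given that order. They closed by noting that repeated refitting may be intractable, and that Bayesian inference may be faster.

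Several limitations of the bootstrap are known. It can fail for the ranks of nearly tied objects (Hall & Miller, 2009), and for some asymptotically normal statistics (Abadie & Imbens, 2008; Lin & Han, 2023). In those examples it remains easy to run. Exact bootstrap quantiles are #P-hard to compute even for a sample mean, but they can be approximated efficiently (Bertsimas & Sturt, 2020).

The closest results on rankings are those of Xia and Zheng (2021) and Fitzsimmons and Hemaspaandra (2021). The former show that the Kemeny problem stays hard when adversarial votes are randomly perturbed. The latter show that recognizing a Kemeny ranking is coNP-complete. Both concern the difficulty of the original fit. We know of no earlier example in which an estimator is easy to compute on typical samples while its bootstrap distribution is hard even to approximate.

This note gives such an example for the Mallows-Binomial MLE. The number of objects grows, and the judges are i.i.d. from a vanishing contamination of the model. The lower bound applies to every polynomial-time algorithm, whether or not it refits resamples, and we find the exponent of contamination at which it begins. The example also separates Bayesian from bootstrap computation. It exploits the familiar fact that a resample varies about the population with twice the variance of a sample (Efron et al., 1996; Newton, 1996). A second, deterministic example shows that bootstrap intervals for ranks are hard to approximate even when all pairwise majorities and mean ratings agree on one order.

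Section 2 sets out the notation and the model. Section 3 states and proves the results, and Section 4 discusses their scope.

## 2 Preliminaries

### 2.1 Notation

There are $I$ judges and $J$ objects. Judge $i$ supplies ratings $X_{ij}\in\{0,\dots,M\}$ and a complete ranking $\Pi_i$. Let $\bar X_j$ be the mean rating of object $j$. Let $d$ be Kendall's distance, put $\bar D(\sigma)=I^{-1}\sum_i d(\Pi_i,\sigma)$, and write $\mathrm{id}$ for $1\prec2\prec\dots\prec J$.

For $j<k$, put $x_{jk}(\pi)=1$ if $j\prec k$ in $\pi$, and $x_{jk}(\pi)=-1$ otherwise. We call a sample or population mean of $x_{jk}$ a *margin*. For an array $y=(y_{jk})_{j<k}$, let $y[\sigma]$ be the sum of $y_{jk}$ over the pairs that $\sigma$ reverses. The sample margins $\bar x$ satisfy
$$\bar D(\sigma)-\bar D(\mathrm{id})=\bar x[\sigma].\tag{1}$$

A star denotes a quantity computed from $I$ judges drawn from the sample with replacement. The *percentile interval* runs between the $\alpha/2$ and $1-\alpha/2$ quantiles of the starred estimate, conditional on the sample. Both $M\ge1$ and $\alpha\in(0,1)$ are fixed, and $z$ is the standard normal $1-\alpha/2$ quantile.

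"With high probability" (w.h.p.) means with probability tending to one, jointly over the sample and the resample. By Markov's inequality, such an event has conditional probability $1-o_P(1)$ given the sample.

### 2.2 Mallows-Binomial

Up to a constant, the log-likelihood per judge is
$$-\theta\bar D(\sigma)-\log\psi(\theta)+\sum_{j=1}^J\big\{\bar X_j\log p_j+(M-\bar X_j)\log(1-p_j)\big\},\tag{2}$$
where $\psi(\theta)=\sum_\pi e^{-\theta d(\pi,\mathrm{id})}$ and $\sigma$ is the order of $p$. So that a maximum exists, we allow $p$ to be weakly increasing along $\sigma$, and we allow $\theta\in[0,\infty]$. Ties between maximizers may be broken in any way.

Put $\kappa=-\psi'/\psi$ and $v=-\kappa'$. These are the mean and variance of $d(\Pi,\mathrm{id})$ under the Mallows law $\mathrm{Mal}_J(\theta)$ centered at $\mathrm{id}$. This distance is a sum of independent variables $V_1,\dots,V_J$ with $P(V_j=i)\propto e^{-\theta i}$ on $\{0,\dots,j-1\}$, and these variables determine $\Pi$ (Fligner & Verducci, 1986). Each $V_j$ is dominated by a geometric variable. If $\theta\to0$ and $j\theta\to\infty$, then $\theta V_j$ tends to a standard exponential variable, with all moments. Hence, if $\theta\to0$ and $J\theta\to\infty$,
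$$\kappa(\theta)\sim J/\theta,\qquad v(\theta)\sim J/\theta^2,\qquad E\{d(\Pi,\mathrm{id})-\kappa(\theta)\}^4=O(v(\theta)^2).\tag{3}$$

We use three further facts.

**(F1)** Every margin of $\mathrm{Mal}_J(\theta)$ is at least $\tanh(\theta/2)$, because exchanging a reversed pair lowers the distance by at least one. The relative order of $B$ consecutive objects has law $\mathrm{Mal}_B(\theta)$, because permuting them among their positions does not change the number of other reversed pairs.

**(F2)** Given $\sigma$, the best $p$ is the isotonic regression of the values $\bar X_j/M$ along $\sigma$. Its value at position $i$ is $\max_{i'\le i}\min_{i''\ge i}$ of the average over positions $i',\dots,i''$ (Robertson et al., 1988, Chapter 1). Suppose $r$ objects have values in a subinterval of $[1/5,4/5]$ of length $\Delta$. Then imposing any order on them lowers their maximized rating term by at most $7Mr\Delta^2$. Indeed, a common value $p$ in that interval is feasible, and each Bernoulli divergence is at most $\Delta^2/\{p(1-p)\}$.

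**(F3)** Suppose $\bar X_1\le\dots\le\bar X_J$ and $\bar D(\mathrm{id})<\kappa(0)=\frac12\binom J2$. Define the *sorted estimate*
$$\tilde\sigma=\mathrm{id},\qquad \tilde p_j=\bar X_j/M,\qquad\tilde\theta=\kappa^{-1}(\bar D(\mathrm{id})).$$
It is found by sorting the mean ratings and solving one monotone equation. Since $\mathrm{id}$ is best for the rating term, every MLE satisfies $\bar D(\hat\sigma)\le\bar D(\mathrm{id})$ and $\hat\theta=\kappa^{-1}(\bar D(\hat\sigma))\ge\tilde\theta$. If $\mathrm{id}$ is the only minimizer of $\bar D$, the sorted estimate is the unique MLE.

### 2.3 Contaminated Populations

Fix $a\in(0,1/2)$ and $b>0$, and set
$$I=J^3,\qquad p_{0j}=\frac14+\frac{j}{2J},\qquad\theta_0=J^{-a},\qquad\epsilon=J^{-b}.$$
Let $\mathcal P_J(a,b)$ be the following class of populations. Ratings are independent $\mathrm{Binomial}(M,p_{0j})$ variables. The ranking is independent of them and has law $(1-\epsilon)\mathrm{Mal}_J(\theta_0)+\epsilon R$, where $R$ is arbitrary.

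These judges largely agree: by (3), a ranking reverses on average only an $o(1)$ fraction of the pairs. With $v_0=v(\theta_0)\sim J^{1+2a}$, the model's standard errors are
$$\mathrm{se}_\theta=(Iv_0)^{-1/2},\qquad \mathrm{se}_j=\{p_{0j}(1-p_{0j})/(IM)\}^{1/2}.$$

## 3 Bootstrap Intractability

Our main construction encodes a Boolean formula in the contamination. We define the *size* of a 3-CNF formula with $\nu$ variables and $\mu$ clauses to be $n=4\nu+15\mu$. Limits involving formulas are taken as $n\to\infty$, uniformly over formulas of size $n$.

**Theorem 1.** *Let $0<b<a<1/2$. To each 3-CNF formula $\varphi$ of size $n$ one can assign $J=n^{\Theta(1)}$ and a population $P_\varphi\in\mathcal P_J(a,b)$ whose expected log-likelihood is uniquely maximized at $(p_0,\theta_0)$. Given $\varphi$, a sample of $I=J^3$ judges can be simulated in polynomial time, up to total variation error $o(1)$. For samples from $P_\varphi$, the following hold.*

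*(a) W.h.p. the MLE is the sorted estimate. The ratios $(\hat\theta-\theta_0)/\mathrm{se}_\theta$ and $(\hat p_j-p_{0j})/\mathrm{se}_j$ are each asymptotically standard normal. Under the uniform prior on $(0,1)^{J+1}$, the posterior is within total variation $o_P(1)$ of an explicit product of univariate log-concave laws. Each equal-tailed $1-\alpha$ credible interval has coverage tending to $1-\alpha$.*

*(b) If $\varphi$ is unsatisfiable, the percentile intervals for $\theta$ and for each $p_j$ have coverage tending to $1-\alpha$.*

*(c) If $\varphi$ is satisfiable, then w.h.p. the percentile interval for $\theta$ lies above $\theta_0+3J^{1/2-a}\mathrm{se}_\theta$, and for at least $J/11$ objects the interval for $p_j$ lies above $p_{0j}+J^{1/2}\mathrm{se}_j$.*

This yields a computational lower bound with a sharp contamination exponent.

**Theorem 2.** *Let $0<a<1/2$, and consider $I=J^3$ judges from a population in $\mathcal P_J(a,b)$.*

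*(a) Let $0<b<a$. Suppose a randomized polynomial-time algorithm, given the sample, finds a specified endpoint of the percentile interval for $\theta$ to within $J^{1/2-a}\mathrm{se}_\theta$ with probability at least $2/3$, for all large $J$ and all such populations. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(b) Let $b>a$, and let $\hat s^2$ be the empirical variance of the $d(\Pi_i,\mathrm{id})$. Uniformly over such populations, the endpoints are*
$$\kappa^{-1}\big(\bar D(\mathrm{id})\pm z\hat s/\sqrt I\big)+O_P(J^{-a}\,\mathrm{se}_\theta).$$

The last result concerns fixed data sets, outside the setting of Section 2.3. It applies to intervals for an object's position in the consensus ranking, which Pearce and Erosheva (2022a) also obtain by the bootstrap.

**Theorem 3.** *From a 3-CNF formula $\varphi$ of size $n$, one can construct in polynomial time a data set and a designated object with these properties.*

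*(a) At most four distinct rankings occur, all margins are positive, and $\bar X_1<\dots<\bar X_J$. Thus the MLE is the sorted estimate. The function (2) depends on $\varphi$ only through $n$.*

*(b) The percentile interval for the position of the designated object has length $J-o(J)$ if $\varphi$ is unsatisfiable, and length $o(J)$ otherwise.*

*Consequently, for each $\eta>0$, it is NP-hard to approximate this length to within $(1/2-\eta)J$ on such data sets.*

The constant $1/2$ cannot be improved, since one may always answer $J/2$. We prove Theorem 1 in Sections 3.1–3.5, Theorem 2 in Section 3.6, and Theorem 3 in Section 3.7.

### 3.1 A Ranking Problem with Hidden Optima

We begin with two classical reductions. From $\varphi$ one builds a graph with $2\nu+3\mu$ vertices and $\nu+6\mu$ edges. Its vertex cover number is at least $k_0=\nu+2\mu$, with equality exactly when $\varphi$ is satisfiable (Garey & Johnson, 1979, Theorem 3.3). Replace each vertex $y$ by an arc $y^0\to y^1$, and each edge $\{y,y'\}$ by arcs $y^1\to y'^0$ and $y'^1\to y^0$. The least number of backward arcs in an ordering of this digraph equals the vertex cover number (Karp, 1972). The digraph has at most $n$ vertices and $n$ arcs.

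Put $w=n^2$ and $B=2w+1$, and name the objects $1,\dots,B$, in order,
$$u_1,\ s_1,\ u_2,\ s_2,\ \dots,\ u_w,\ s_w,\ t.$$
Place the digraph on some of $u_1,\dots,u_n$, with unit weights. Let $f(\sigma)\in[k_0,n]$ be its number of backward arcs under a ranking $\sigma$. Add three kinds of arcs:

1. *Hard arcs* $u_i\to s_i$ and $u_i\to t$ for $i\le w$, and $s_i\to s_{i+1}$ for $i<w$, each of weight $(n+1)w+k_0+1$.
2. *Soft arcs* $s_i\to u_{i+1}$ for $i<w$, and $s_w\to t$, each of weight $n+1$.
3. A *trigger arc* $t\to s_1$ of weight $(n+1)w+k_0-f(\mathrm{id})$.

For $j<k$, let $W_{jk}$ be the weight of $j\to k$ minus that of $k\to j$. Then $\sum|W_{jk}|=O(B^{5/2})$. The integer $W[\sigma]$ is the backward weight of $\sigma$ minus that of $\mathrm{id}$, and the latter is $(n+1)w+k_0$.

Call $\sigma$ *open* if it lists the $u_i$ first, in any order, followed by $t,s_1,\dots,s_w$. Let $\mathcal O$ be the set of open rankings with $f(\sigma)=k_0$. It is nonempty exactly when $\varphi$ is satisfiable.

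**Lemma 1.** *$W[\sigma]=0$ if $\sigma\in\{\mathrm{id}\}\cup\mathcal O$, and $W[\sigma]\ge1$ otherwise.*

*Proof.* A backward hard arc gives $W[\sigma]\ge1$, so suppose there is none.

If $t\prec s_1$, the hard arcs force $\sigma$ to be open. All $w$ soft arcs are then backward and the trigger arc is not, so $W[\sigma]=f(\sigma)-k_0$.

If $s_1\prec t$, the trigger arc is backward. The arcs $u_i\to s_i$ and the soft arcs form the path $1\to2\to\dots\to B$. Hence $\sigma\neq\mathrm{id}$ implies that a soft arc is backward, and $W[\sigma]\ge n+1-f(\mathrm{id})\ge1$. ∎

Thus $\mathrm{id}$ is an isolated optimum, while the optima in $\mathcal O$ leave almost all the $u_i$ free to adapt to noise. We will charge open rankings a fee that exceeds their gain from the noise in a sample, but not their gain in a resample.

### 3.2 Construction of the Population

Let $J=B^K$, and split the objects into $L=J/B$ *windows* of $B$ consecutive objects. Identify each window with the objects of Section 3.1. Below, $B^{O(1)}$ denotes a quantity bounded by a power of $B$ whose exponent is absolute. We fix the integer $K=K(a,b)$ so large that each such quantity is $o(J^{\delta})$, where $\delta=\min(b,\,a-b,\,1/2-a)$.

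Let $T$ be the array with a single $1$ at the pair $(s_1,t)$, so that $T[\sigma]=1\{t\prec s_1\}$. The margins we want within each window are
$$m=I^{-1/2}\big(B^3W+\tfrac15w^2T\big).\tag{4}$$
Adapting the device of McGarvey (1953), define a law on rankings of $B$ objects by
$$Q(\pi)=\frac1{B!}\Big(1+\frac B2\sum_{j<k}m_{jk}\,x_{jk}(\pi)\,1\{j,k\text{ are adjacent in }\pi\}\Big).$$
Here $|B!\,Q(\pi)-1|\le B^{O(1)}I^{-1/2}$. Under the uniform law, a given pair is adjacent with probability $2/B$, and exchanging an adjacent pair changes only that pair's sign. Therefore $Q$ is a probability law with margins $m$.

Since $B!\,\mathrm{Mal}_B(\theta_0)=1+O(B^2\theta_0)$ pointwise, the equation
$$Q=(1-\epsilon)\mathrm{Mal}_B(\theta_0)+\epsilon\rho$$
defines a probability law $\rho$ with $B!\,\rho=1+o(1)$ uniformly.

The contaminating law $R$ keeps each window contiguous. It orders the windows according to $\mathrm{Mal}_L(\theta')$, and independently orders the objects in each window according to $\rho$. We choose $\theta'$ so that the mean distance to $\mathrm{id}$ is unchanged:
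$$B^2\kappa_L(\theta')+L\,E_\rho d(\cdot,\mathrm{id})=\kappa(\theta_0),\tag{5}$$
where $\kappa_L$ is the function $\kappa$ for $L$ objects. The second term is at most $JB=o(J/\theta_0)$. By (3) and monotonicity, a solution exists and satisfies $\theta'\sim B\theta_0$. This defines $P_\varphi$.

By (F1), the order within each window has law $Q$ under $P_\varphi$, and every margin between windows is at least $\theta_0/4$. By Lemma 1, $m[\sigma]>0$ for $\sigma\ne\mathrm{id}$. So $\mathrm{id}$ uniquely minimizes the expected distance. The argument of (F3), together with (5), shows that $(p_0,\theta_0)$ uniquely maximizes the expected log-likelihood.

To simulate a judge, draw Mallows rankings through the variables $V_j$, and draw from $\rho$ by rejection from the uniform law. The expectation in (5) is explicit, since $E_Qd(\cdot,\mathrm{id})=\sum_{j<k}(1-m_{jk})/2$, and $\theta'$ is found by bisection. Polynomially many bits of precision make the total variation error of the whole sample $o(1)$.

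### 3.3 Noise in the Sample and the Resample

Within a window, put $\xi=\sqrt I(\bar x-m)$ and $\xi^*=\sqrt I(\bar x^*-m)$. Both are centered at the population margins.

**Lemma 2.** *W.h.p., in all windows simultaneously, every entry of $\xi$ and $\xi^*$ is at most $B^{1/4}$ in absolute value, and*
$$\min_{\sigma\text{ open}}\xi[\sigma]\ge-0.17w^2,\qquad\min_{\sigma\text{ open}}\xi^*[\sigma]\le-0.22w^2.$$

*Proof.* We first treat Gaussian noise. Under the uniform law, each $x_{jk}$ has variance $1$, two pairs sharing an object have covariance $\pm1/3$, and disjoint pairs are uncorrelated. This classical covariance $\Gamma$ is that of
$$\gamma_{jk}=(g_k-g_j+e_{jk})/\sqrt3,$$
where all $g_j$ and $e_{jk}$ are independent standard normal variables. If $r_\sigma(j)$ is the position of $j$ in $\sigma$, then
$$\sqrt3\,\gamma[\sigma]=\sum_jg_j\{j-r_\sigma(j)\}+e[\sigma].$$
A union bound gives $\max_\sigma|e[\sigma]|\le B^{7/4}$, except with probability $2B!\,e^{-B^{3/2}}$.

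For open $\sigma$, the first sum equals $G-\sum_ig_{u_i}r_\sigma(u_i)$, where $G$ does not depend on $\sigma$ and is centered normal with variance at most $B^3$. Sorting the $g_{u_i}$ gives
$$\max_{\sigma\text{ open}}\sum_ig_{u_i}r_\sigma(u_i)=\sum_{i\le i'}\max(g_{u_i},g_{u_{i'}}).$$
This variable has mean $\binom w2/\sqrt\pi$ and is $w^{3/2}$-Lipschitz in $g$. By Gaussian concentration, except with probability $O(e^{-c\sqrt B})$ for some $c>0$,
$$\max_{j<k}|\gamma_{jk}|\le\tfrac12B^{1/4},\qquad\min_{\sigma\text{ open}}\gamma[\sigma]=-\beta w^2+O(B^{7/4}),\qquad\beta=\frac1{2\sqrt{3\pi}}.\tag{6}$$
Note that $\beta<0.163$ and $\sqrt2\beta>0.230$.

We now transfer (6) to the data. For any Borel set of arrays, convolution gives a function $h$ with values in $[0,1]$ that equals $1$ on the set, vanishes at sup-norm distance more than $1/B$ from it, and has partial derivatives of order at most three bounded by $O(B^3)$. Let $\zeta$ be a centered sum, divided by $\sqrt I$, of $I$ i.i.d. arrays with entries in $[-1,1]$ and covariance $\Gamma'$. Replacing the summands one at a time by Gaussian ones, as in Lindeberg's argument, gives
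$$\sup_y|Eh(y+\zeta)-Eh(y+\gamma)|\le B^{O(1)}\big(I^{-1/2}+\|\Gamma'-\Gamma\|_{\max}\big).\tag{7}$$

The covariance under $Q$ is within $B^{O(1)}I^{-1/2}$ of $\Gamma$. The expected distance of the empirical covariance from $\Gamma$ obeys the same bound. Applied to $\xi$, (7) compares $\xi$ with $\gamma$. Applied first to $\xi^*-\xi$ given the sample, and then to $\xi$, it compares $\xi^*$ with a sum of two independent copies of $\gamma$, which has the law of $\sqrt2\gamma$.

Take the sets on which the assertions for $\xi$ and for $\xi^*$ fail. Moving each entry by $1/B$ moves $y[\sigma]$ by at most $B$. So (6) and (7) bound the failure probability in one window by $O(e^{-c\sqrt B})+B^{O(1)}J^{-3/2}$. The sum over at most $J=B^K$ windows tends to zero. ∎

By Hoeffding's inequality, it also holds w.h.p., in both the sample and the resample, that
$$\text{all margins between windows are positive}\quad\text{and}\quad\max_j|\bar X_j/M-p_{0j}|\le J^{-5/4}.\tag{8}$$
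In particular, the mean ratings are strictly increasing.

### 3.4 Behavior of $(\hat p,\hat\theta)$ and of the Posterior

We first study the sorted estimate. Under $R$, the distance $D=d(\Pi,\mathrm{id})$ is $B^2$ times a $\mathrm{Mal}_L(\theta')$ distance, plus $L$ independent terms bounded by $B^2$. By (3), its variance is $O(Bv_0)$ and its fourth central moment is $O(B^2v_0^2)$. Both components of $P_\varphi$ give $D$ the same mean, and $\epsilon B^2\to0$. Hence, under $P_\varphi$,
$$ED=\kappa(\theta_0),\qquad\operatorname{Var}D\sim v_0,\qquad E(D-ED)^4=O(v_0^2).$$
The empirical variance of $D$ is therefore $v_0(1+o_P(1))$, and its empirical third absolute central moment is $O_P(v_0^{3/2})$. By the Berry–Esseen theorem, $\sqrt{I/v_0}\,\{\bar D(\mathrm{id})-\kappa(\theta_0)\}$ is asymptotically standard normal. So is $\sqrt{I/v_0}\,\{\bar D^*(\mathrm{id})-\bar D(\mathrm{id})\}$, conditionally on the sample, in probability.

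Since $\mathrm{se}_\theta\sim\theta_0J^{-2}$, (3) gives, uniformly for $|\lambda|\le J$,
$$\kappa(\theta_0+\lambda\,\mathrm{se}_\theta)=\kappa(\theta_0)-(1+o(1))\lambda\sqrt{v_0/I}.\tag{9}$$
It follows that
$$\frac{\tilde\theta-\theta_0}{\mathrm{se}_\theta}\Rightarrow N(0,1),\qquad\frac{\tilde\theta^*-\tilde\theta}{\mathrm{se}_\theta}\Rightarrow N(0,1)\ \text{ conditionally, in probability}.\tag{10}$$
The same statements hold for $\tilde p_j$, uniformly in $j$, because it is a mean of bounded variables with variance bounded away from zero.

Next we identify the MLE. In each window, (4) gives
$$\sqrt I\,\bar x[\sigma]=B^3W[\sigma]+\tfrac15w^2T[\sigma]+\xi[\sigma].\tag{11}$$
Work on the events of Lemma 2 and (8). If $W[\sigma]\ge1$, then (11) is at least $B^3-B^{9/4}>0$. If $\sigma\in\mathcal O$, it is at least $0.03w^2>0$. By Lemma 1, (1) and (8), $\mathrm{id}$ is the only minimizer of $\bar D$. By (F3), the MLE is the sorted estimate, and (10) gives its normality.

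For the posterior, let $\Lambda$ be the product of the laws $\mathrm{Beta}(I\bar X_j+1,\,IM-I\bar X_j+1)$ and the law on $(0,1)$ with density proportional to $\exp\{-I\theta\bar D(\mathrm{id})\}\psi(\theta)^{-I}$. If $\pi_p$ denotes the order of $p$, the posterior density with respect to $\Lambda$ is proportional to
$$\exp\big[-I\theta\{\bar D(\pi_p)-\bar D(\mathrm{id})\}\big].$$
This factor is at most $1$, and equals $1$ when $\pi_p=\mathrm{id}$. The total variation distance to $\Lambda$ is thus at most $\Lambda(\pi_p\ne\mathrm{id})$. The Beta laws have fourth central moments $O(I^{-2})$, so (8) bounds this probability by $O(J\cdot J^4I^{-2})=O(1/J)$.

Each factor of $\Lambda$ is log-concave, with its mode at the sorted estimate. Center it there and scale by the standard error. The second derivative of its log-density then tends to $-1$ uniformly on compact sets; for $\theta$, this derivative is $-v(\theta)/v_0$. Concavity controls the tails, so each scaled factor converges to $N(0,1)$ in total variation, in probability. With (10), this gives the coverage of the credible intervals and proves Theorem 1(a).

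### 3.5 Behavior of $(\hat p^*,\hat\theta^*)$

Equation (11) also holds with $\bar x^*$ and $\xi^*$. If $\varphi$ is unsatisfiable, then $W[\sigma]\ge1$ for every $\sigma\ne\mathrm{id}$. As above, the MLE of the resample is w.h.p. its sorted estimate. By (10), the percentile endpoints are $\tilde\theta\pm z\,\mathrm{se}_\theta+o_P(\mathrm{se}_\theta)$, and likewise for each $p_j$. This proves Theorem 1(b).

Now let $\varphi$ be satisfiable. In each window, take an open ranking that minimizes $\xi^*[\sigma]$. Rearrange the vertices of the digraph among their own positions so that $f=k_0$. This changes at most $nB$ pairs, and produces $\sigma\in\mathcal O$ with
$$\sqrt I\,\bar x^*[\sigma]\le0.2w^2-0.22w^2+nB^{5/4}\le-0.01w^2.\tag{12}$$

We must check that the ratings do not prevent the MLE from taking this gain. By (8), every ranking has $\bar D^*\ge\bar D^*(\mathrm{id})-LB^2$, which is positive w.h.p. So (F3) and (10) give $\theta_0/2\le\hat\theta^*<\infty$ w.h.p.

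Given any ranking, put its windows in their correct order while keeping the order within each. If the ranking changes, $\bar D^*$ strictly decreases, by (8). The maximized rating term does not decrease. Indeed, the separate isotonic fits of the windows lie within the ranges of their own values, so they already satisfy the constraints between windows. Hence the MLE keeps the windows in order, and with $\theta$ fixed at $\hat\theta^*$ it maximizes each window's contribution to (2) separately.

By (F2), the maximized rating term of one window varies by $O(B^3/J^2)$ over its rankings. By (12), the fitted order $\hat\sigma^*_\ell$ of each window $\ell$ satisfies
$$\sqrt I\,\bar x^*[\hat\sigma^*_\ell]\le-0.01w^2+O\Big(\frac{\sqrt I\,B^3}{J^2\theta_0}\Big)=-0.01w^2+O(B^3J^{a-1/2})\le-0.005w^2.\tag{13}$$
Only rankings in $\mathcal O$ can make the left side negative. Thus $\hat\sigma^*_\ell\in\mathcal O$ in every window.

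Summing (13) over the windows gives
$$\kappa(\hat\theta^*)=\bar D^*(\hat\sigma^*)\le\kappa(\theta_0)+O_P\big(\sqrt{v_0/I}\big)-0.005Lw^2/\sqrt I.$$
Here $Lw^2/J\to\infty$, whereas $3J^{1/2-a}\sqrt{v_0}\sim3J$. By (9), $\hat\theta^*>\theta_0+3J^{1/2-a}\mathrm{se}_\theta$ w.h.p.

For the qualities, use units of $1/(2J)$ and shift the origin so that the true values in a window are $1,\dots,B$. The resampled values differ from these by $o(1)$, by (8). In an open ranking, an initial segment that contains $s_i$ contains all of $u_1,\dots,u_w$, whose true values sum to $w^2$. By (F2), the fitted value of $s_i$ is at least $w^2/B-o(1)\ge0.49w$.

For $i\le w/5$, the true value of $s_i$ is at most $0.4w$, and $J^{1/2}\mathrm{se}_j$ is at most one unit. There are $L\lfloor w/5\rfloor\ge J/11$ such objects. All these bounds hold simultaneously with conditional probability $1-o_P(1)$, so they hold for the lower percentile endpoints w.h.p. This proves Theorem 1(c). ∎

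### 3.6 The Contamination Threshold

Let $b<a$. Given $\varphi$, simulate a sample from $P_\varphi$ and run the algorithm of Theorem 2(a). Declare $\varphi$ satisfiable if the output exceeds $\theta_0+\frac32J^{1/2-a}\mathrm{se}_\theta$. In the unsatisfiable case both endpoints are $\theta_0+O_P(\mathrm{se}_\theta)$, and in the satisfiable case Theorem 1(c) applies. The answer is correct with probability at least $2/3-o(1)$, which proves Theorem 2(a). The same reduction applies to any polynomial-time diagnostic that tells whether the interval's coverage is close to $1-\alpha$ or close to $0$.

Now let $b>a$. By (F1), every population margin is at least $(1-\epsilon)\tanh(\theta_0/2)-\epsilon\ge\theta_0/4$. By Hoeffding's inequality and (F3), $\kappa(\hat\theta^*)=\bar D^*(\mathrm{id})$ except with probability $O(e^{-c\sqrt J})$.

By (3), the uncontaminated judges alone ensure that w.h.p. $\hat s^2\ge v_0/2$ and $\bar D(\mathrm{id})\ge(1-o(1))\kappa(\theta_0)$. Also $\bar D(\mathrm{id})=o_P(J^2)$. Since $D\le J^2$, the conditional Berry–Esseen error for $\bar D^*(\mathrm{id})$ is $O(J^2/(\hat s\sqrt I))=O(J^{-a})$. The values of $\kappa$ at the two percentile endpoints are therefore, w.h.p.,
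$$\bar D(\mathrm{id})\pm z\hat s/\sqrt I+O(1/J).$$
As $\hat s/\sqrt I\le\sqrt J$, these values and their leading terms lie in $[\kappa(2\theta_0),\kappa(0)]$.

For $\theta\le2\theta_0$ and $j\ge J/2$, every atom of $V_j$ has mass $O(\theta_0)$. Hence $\operatorname{Var}V_j\ge c\,\theta_0^{-2}$, and $v(\theta)\ge c'v_0$ on this range. Applying $\kappa^{-1}$ turns the error $O(1/J)$ into $O(1/(Jv_0))=O(J^{-a}\mathrm{se}_\theta)$. This proves Theorem 2(b). ∎

### 3.7 Data Sets with a Majority Order

For Theorem 3, we store the formula in one ranking $\tau$ and cancel it with its reverse. The cancellation is exact in the data, but not in a resample. Replacing vertices by many copies is a standard step in reductions for tournaments (Ailon et al., 2008; Alon, 2006). The problem that emerges, finding the linear extension of a partial order nearest to a given ranking, was shown to be NP-hard by Brandenburg et al. (2012).

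Let $W'=2W-T$. By Lemma 1, the set of minimizers of the integer $W'[\sigma]$ is $\{\mathrm{id}\}$ if $\varphi$ is unsatisfiable, and $\mathcal O$ otherwise. The maximizers are the reverses of the minimizers. The position of $s_1$ is therefore as follows.

| | In a minimizer | In a maximizer |
|---|---|---|
| $\varphi$ unsatisfiable | $2$ | $B-1$ |
| $\varphi$ satisfiable | $w+2$ | $w$ |

Two rankings can agree on one chosen pair, in either direction, and disagree on all others (McGarvey, 1953). Using such pairs, and padding with mutually reversed pairs, we find for large $n$ a list of $r=2B^3$ rankings $\tau_1,\dots,\tau_r$ of $B$ objects with $\sum_ix(\tau_i)=2W'$.

Put $q=B^{11}$ and $H=rq$. Take $J=BH$ objects $(j,c)$, with $j\le B$ and $c\le H$, and let $\mathrm{id}$ be their lexicographic order. The objects with a common $j$ form a *chain*. Let $\tau$ sort the objects first by the residue $i\in\{1,\dots,r\}$ of $c$ modulo $r$, then by the position of $j$ in $\tau_i$, and then by $c$.

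Suppose $\sigma$ keeps each chain in its own order. Choose one object uniformly and independently from each chain, and let $\sigma^\circ$ be the ranking of $\{1,\dots,B\}$ that $\sigma$ induces on them. We claim that
$$x(\tau)[\sigma]=2q^2\big\{E\,W'[\sigma^\circ]+O(B^{-3})\big\}.\tag{14}$$
For $j<k$, divide the grid of pairs $((j,c),(k,c'))$ into $q^2$ tiles of size $r\times r$. On each tile $x(\tau)$ sums to $2W'_{jk}$, because pairs with different residues cancel. The pairs reversed by $\sigma$ form a staircase, which consists of whole tiles and parts of at most $2q$ others. Their fraction of the grid is the probability that $\sigma^\circ$ reverses $(j,k)$. Summing over $j<k$ leaves an error $O(B^2qr^2)=O(q^2B^{-3})$, which proves (14).

Let $\omega$ list the chains in reverse order, keeping each chain in its own order. With $N=J^4$, the data consist of:

1. $N^{16}$ judges with ranking $\tau$, who rate every object $0$;
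2. $N^{16}$ judges with the reverse of $\tau$, who rate every object $M$;
3. $N^{12}$ judges with ranking $\omega$, who rate every object $0$;
4. $N^{12}+N^6$ judges with ranking $\mathrm{id}$. For $i\le J$, the $i$th of these rates the last $i$ objects $1$. All other ratings in this group are $0$.

The first two groups cancel in every margin. Hence $I\bar x$ equals $2N^{12}+N^6$ within chains and $N^6$ between chains. The $j$th object has total rating $MN^{16}+j$. This proves Theorem 3(a).

Let $n_1,\dots,n_4$ count the four groups in a resample, and put $Z=n_1-n_2$. The variable $Z/(\sqrt2N^8)$ is symmetric and asymptotically standard normal. W.h.p.,
$$N^8/J\le|Z|\le N^9,\qquad n_3+n_4\ge N^{12},\qquad|n_3-n_4|\le N^7,$$
and the $J$ special judges of the fourth group are drawn at most $J^2$ times in all. The values $\bar X^*_j/M$ are then nondecreasing, close to $1/2$, and within $J^2/I$ of each other. Moreover,
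$$I\{\kappa(0)-\bar D^*(\mathrm{id})\}=\tfrac I2\sum_{j<k}\bar x^*_{jk}\ge N^{12}/4.$$
Since $v\le J^4$, (F3) gives $I\hat\theta^*\ge N^{12}/(4J^4)$. By (F2),
$$I\{\bar D^*(\hat\sigma^*)-\min_\sigma\bar D^*(\sigma)\}\le7MJ^5/(I\hat\theta^*)<1.$$
The left side is an integer, so $\hat\sigma^*$ minimizes $\bar D^*$.

A ranking that reverses a pair within a chain has $I\bar x^*[\sigma]\ge N^{12}-J^2(N^9+N^7)>0$, and so is not a minimizer. For every other ranking, (14) gives
$$I\bar x^*[\sigma]=Z\,x(\tau)[\sigma]+O(J^2N^7)=2q^2Z\big\{E\,W'[\sigma^\circ]+O(B^{-3})\big\}.$$
Any fixed value of $\sigma^\circ$ can be achieved by keeping the chains contiguous. Since $W'$ is integer-valued, the ranking induced by $\hat\sigma^*$ is a minimizer of $W'$ if $Z>0$, and a maximizer if $Z<0$, except with probability $O(B^{-3})$ over the chosen objects.

Let $i_0$ be the corresponding entry of the table, and designate the object $(s_1,H/2)$. Let $Hy(c)$ be the number of objects from other chains that precede $(s_1,c)$ in $\hat\sigma^*$. Then $1+y(c)$ is the expected position of $s_1$ in the induced ranking, given that $(s_1,c)$ is chosen. Its averages over $c\le H/2$ and over $c>H/2$ are both $i_0+O(B^{-2})$. Since $y$ is nondecreasing, $1+y(H/2)$ lies between them.

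The designated object thus has position $J\{i_0/B+O(1/B)\}$. If $\varphi$ is satisfiable, this is $J/2+o(J)$ for either sign of $Z$. Otherwise it is $o(J)$ or $J-o(J)$, each with probability tending to $1/2>\alpha/2$. This proves Theorem 3(b). ∎

## 4 Conclusion

The argument of Pearce and Erosheva (2022b) rests on recovery of the consensus ranking and asymptotic normality of the MLE. Our results leave their fixed-$J$ conclusion intact, but they limit its extension. With growing $J$ and vanishing contamination, both properties can hold while bootstrap validity is as hard to decide as satisfiability. In the regime of Section 2.3, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the percentile interval for $\theta$ passes from explicit to intractable as the contamination exponent falls below that of the consensus strength. On the hard populations the posterior is easy to approximate and has correct marginal coverage, which supports those authors' suggestion of a Bayesian alternative.

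The lower bounds concern specially constructed populations and data sets, and the polynomials involved have high degree. They show what can be guaranteed, and do not describe typical review panels. We have not proved hardness under the exact model, nor have we treated the boundary case $b=a$. It would also be useful to know whether the comparison can be reversed, with an easy bootstrap and an intractable posterior.
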